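\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}

\title{On the volume of nonconvexity and the exact exponential cost of sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling from a density proportional to~$e^{-U}$ on~$\R^d$ is considered when~$\Delta U\leq dL$ and~$U$ is strongly convex outside an arbitrary set with the volume of a ball of radius~$R$. The Poincar\'e constant and the cost of sampling are shown to be bounded, up to polynomial factors, by the reciprocal of a chi-square tail probability. If~$LR^2=td$ and the condition number is subexponential in~$d$, then the cost is polynomial for~$t<1$ and at most~$\exp(d(t-1-\ln t)/2+o(d))$ for~$t\geq1$. No algorithm has a smaller exponent, provided that the ratios between the curvature parameters diverge, however slowly. The optimal exponent is attained by a local Markov chain.
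\end{abstract}

\section{Introduction}
Let~$\mu$ be a probability measure on~$\R^d$ with density proportional to~$e^{-U}$, where~$U\in C^2(\R^d)$. A standard way to quantify the nonconvexity of~$U$ is to require, for some~$L\geq m>0$ and~$R>0$, that
\begin{equation}\label{set}
\nabla U(0)=0,\qquad |D^2U|\leq L\ \text{ on }\R^d,\qquad D^2U\geq mI_d\ \text{ on }\R^d\setminus B_R.
\end{equation}
Coupling and perturbation arguments~\cite{cheng,eberle,ma} then give guarantees for Langevin methods that carry a factor~$e^{O(LR^2)}$. Some exponential factor is unavoidable in multimodal sampling, because a narrow mode can be hidden from every algorithm~\cite{lrg}.

High dimension is known to offset the factor~$e^{O(LR^2)}$ in part. Monmarch\'e~\cite{monm} obtained a dimension-free Poincar\'e inequality under a condition which, in the setting~\eqref{set}, has the form~$(L/m)^{1+2/d}LR^2\leq cd$. Chak~\cite{chak} proved by importance sampling that the cost under~\eqref{set} is polynomial in all parameters if
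\begin{equation}\label{chakup}
7\sqrt L R(1+L/m)^{3/2}\leq\sqrt{d-1}.
\end{equation}
He also proved that, for large~$L/m$, it is exponential in~$d$ for every algorithm if
\begin{equation}\label{chaklow}
\sqrt LR\geq208\sqrt{d\ln(1+L/m)}.
\end{equation}
For the different class of $L$-smooth potentials with second moment at most~$M$, He and Zhang~\cite{hz} found the cost to be~$(LM/(d\epsilon))^{\Theta(d)}$ at accuracy~$\epsilon$. Recent samplers such as those in~\cite{ccdr,guo} reduce the dependence on dimension once a functional inequality is available, and they take its constant as an input.

These results leave three questions open: where the transition between~\eqref{chakup} and~\eqref{chaklow} takes place, at what rate the cost grows beyond it, and whether it matters that the nonconvex region lies in a ball.

\subsection{Summary of results}
For~$0<m\leq L\leq\Lambda$ and~$R>0$, let~$\cU=\cU_d(m,L,\Lambda,R)$ be the class of all~$U\in C^2(\R^d)$ such that
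\begin{subequations}\label{class}
\begin{gather}
\nabla U(0)=0,\qquad |D^2U|\leq\Lambda,\qquad \Delta U\leq dL,\\
\vol\{x\in\R^d:\lambda_{\min}(D^2U(x))<m\}\leq\vol(B_R).\label{classvol}
\end{gather}
\end{subequations}
The set in~\eqref{classvol} may be disconnected or unbounded, and~$L$ bounds only the average eigenvalue of the Hessian. Let~$\cU^\circ\subset\cU$ be the subclass in which~$D^2U\leq LI_d$ everywhere and~$D^2U\geq mI_d$ outside some ball of radius~$R$, whose centre may depend on~$U$. Potentials satisfying~\eqref{set} belong to~$\cU^\circ$ with~$\Lambda=L$. Denote
\begin{gather*}
\kappa=\Lambda/m,\qquad R_*=(8+8\kappa)^{1/d}R,\qquad q_d(s)=\PP(\chi^2_d>s),\\
\cI(t)=\tfrac12(t-1-\ln t)\ \text{ for }t\geq1,\qquad \cI(t)=0\ \text{ for }t<1.
\end{gather*}

The first result (Theorem~\ref{poin} and Corollary~\ref{poincor}) is that the Poincar\'e constant of every target in~$\cU$ satisfies
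\begin{equation}\label{intro1}
C_P(\mu)\leq\frac{3072}{m\,q_d(LR_*^2)}.
\end{equation}
Consequently,~$\mu$ can be sampled to accuracy~$\epsilon$ in total variation at cost~$1/q_d(LR_*^2)$ times a polynomial in~$d,\kappa,\Lambda R^2,\ln(1/\epsilon)$ (Theorem~\ref{main}\ref{m1}). In particular, the Poincar\'e constant is~$O(1/m)$ and the cost is polynomial whenever
\begin{equation}\label{intro2}
\sqrt LR\,(8+8\kappa)^{1/d}\leq\sqrt d.
\end{equation}
For~$\Lambda=L$ and every~$d\geq2$, condition~\eqref{intro2} is weaker than~\eqref{chakup}.

The main result (Theorem~\ref{main}\ref{m2}) is that the chi-square tail gives the true cost on the exponential scale. Let~$Q(\cF)$ be the least number of point evaluations with which a class~$\cF$ can be sampled, as defined in the notation paragraph below. Suppose that, as~$d\to\infty$,
\begin{equation}\label{regime}
LR^2/d\to t\in(0,\infty),\qquad L/m\to\infty,\qquad \ln\kappa=o(d).
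\end{equation}
If also~$\Lambda/L\to\infty$, then
\begin{equation}\label{intro3}
\lim_{d\to\infty}\frac{\ln(1+Q(\cU))}d=\lim_{d\to\infty}\frac{\ln(1+Q(\cU^\circ))}d=\cI(t).
\end{equation}
For instance, one may take~$L/m=\Lambda/L=\ln d$. Thus an arbitrary nonconvex region is no harder than a ball of the same volume in an unknown position. The upper bound is attained by the proximal sampler, so tempering and other global strategies cannot improve the worst-case exponent of local sampling on these classes.

If~$\Lambda=L$, then the exponent is determined within a factor of three: it lies between~$\cI(t)/3$ and~$\cI(t)$. For the class~\eqref{set} itself, where the centre of the ball is also known, the upper bound applies, and Theorem~\ref{lower}\ref{l2} gives an exponential lower bound for every~$t>1$ once~$L/m$ is large enough. The transition between~\eqref{chakup} and~\eqref{chaklow} is therefore at~$LR^2=d$. The exact exponent above the transition is not determined for that smaller class.

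The proof of~\eqref{intro1} has two steps. First, a rearrangement inequality shows that if~$f$ has small energy, then a fraction of order~$q_d(LR_*^2)$ of the measure~$f^2\mu$ is spread over a volume of at least~$\vol(B_{R_*})$. For constant~$f$, this is the majorization theorem of De Philippis and Shenfeld~\cite[Theorem~1.10]{ds}, and related level-set comparisons appear in~\cite{nt,talenti}. Second, optimal transport between two such spread measures hardly visits the nonconvex region, so that~$U$ behaves as a strongly convex function along at least half of the transport segments. The derivation of Poincar\'e inequalities from density bounds along transport geodesics goes back to~\cite{lv,rajala}, and displacement convexity with an integral curvature error was studied in~\cite{ketterer}. A radius enlarged by a $d$-th root of the condition number already occurs in~\cite{monm}.

The lower bounds use the hidden-mode argument of~\cite{chak,hz,lrg}, with wells placed on a nearly flat background as in~\cite{hz}. The additional idea is to make the background flat in only a small proportion of the coordinates, which is what produces the exponent~$\cI$.

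Section~\ref{spoin} proves~\eqref{intro1} and Section~\ref{sintr} proves the lower bounds. Section~\ref{ssamp} describes the sampler and completes the proof of~\eqref{intro3}. Section~\ref{sex} gives an example with exponentially many local minima.

\paragraph*{Notation}
The closed ball of radius~$r$ about~$x$ is~$B_r(x)$, with~$B_r=B_r(0)$, and~$\vol$ is Lebesgue measure. For symmetric matrices,~$|\cdot|$ is the operator norm and~$\lambda_{\min}$ is the least eigenvalue. We write~$a_\pm=\max(\pm a,0)$. Measures are identified with their densities, and~$\gamma$ is the standard Gaussian density on~$\R^d$. The norms of~$L^2(\mu)$ and~$L^2(\gamma)$ are~$\|\cdot\|$ and~$\|\cdot\|_\gamma$. The constant~$C_P(\mu)$ is the least~$P$ such that~$\mathrm{Var}_\mu(f)\leq P\|\nabla f\|^2$ for all bounded locally Lipschitz~$f$. The letter~$C$ denotes a universal constant.

An algorithm for a class~$\cF$ of potentials may depend on~$\cF$ and may be randomized. It evaluates~$(U,\nabla U)$ at adaptively chosen points and then outputs a point of~$\R^d$. The quantity~$Q(\cF)$ is the infimum of the worst-case expected number of evaluations, over algorithms whose output law is within~$1/4$ of~$\mu$ in total variation for every~$U\in\cF$.

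\section{Poincar\'e constant estimate}\label{spoin}
The estimate needs no pointwise bound on the Hessian. It is proved under the following condition.

\begin{assumption}\label{A1}
The function~$U\in C^2(\R^d)$ satisfies~$\int e^{-U}<\infty$. There exist~$L\geq m>0$ and~$r>0$ such that~$\Delta U\leq dL$ and such that~$\omega:=(m-\lambda_{\min}(D^2U))_+$ satisfies
\begin{equation*}
\int_{\R^d}\omega(x)\,dx\leq\frac m8\vol(B_r).
\end{equation*}
\end{assumption}

The following property of the quadratic optimal coupling is due to McCann~\cite{mccann}, see also~\cite[Chapters~4--6]{villani}. It is the Jacobian equation for the displacement interpolation combined with the concavity of~$\ln\det$.

\begin{theorem}\label{mcc}
Let~$\nu_0,\nu_1$ be compactly supported probability densities on~$\R^d$. There exist jointly defined random variables~$X_0\sim\nu_0$ and~$X_1\sim\nu_1$ such that, for each~$s\in(0,1)$, the variable~$X_s=(1-s)X_0+sX_1$ has a density~$\nu_s$ and
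\begin{equation}\label{jac}
\nu_s(X_s)\leq\nu_0(X_0)^{1-s}\nu_1(X_1)^s\qquad\text{almost surely.}
\end{equation}
\end{theorem}

The bound on~$\omega$ enters only through the next lemma.

\begin{lemma}\label{seg}
Let Assumption~\ref{A1} hold. In Theorem~\ref{mcc}, suppose that~$\nu_0,\nu_1\leq1/\vol(B_r)$ and denote~$\ell=|X_1-X_0|$. There is an event~$G$ with~$\PP(G)\geq1/2$ on which
\begin{equation}\label{segeq}
\mu(X_0)^{1-s}\mu(X_1)^s\leq\mu(X_s)\,e^{-m\ell^2s(1-s)/4}\qquad\forall s\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{jac}, it holds that~$\nu_s\leq1/\vol(B_r)$ almost everywhere, so~$\E\int_0^1\omega(X_s)ds\leq m/8$. By Markov's inequality, the event~$G=\{\int_0^1\omega(X_s)ds\leq m/4\}$ has probability at least~$1/2$.

The function~$g(s)=U(X_s)$ satisfies~$g''(s)\geq\ell^2(m-\omega(X_s))$. The kernel~$\Gamma(s,\sigma)=\min(s,\sigma)(1-\max(s,\sigma))$ satisfies~$0\leq\Gamma(s,\sigma)\leq s(1-s)$ and~$\int_0^1\Gamma(s,\sigma)d\sigma=s(1-s)/2$. On~$G$, it follows that
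\begin{equation*}
(1-s)g(0)+sg(1)-g(s)=\int_0^1\Gamma(s,\sigma)g''(\sigma)d\sigma\geq\ell^2s(1-s)\Big(\frac m2-\frac m4\Big),
\end{equation*}
which is~\eqref{segeq}.
\end{proof}

\subsection{Main estimates}
The densities required by Lemma~\ref{seg} are obtained by rearrangement. Let~$u\geq0$ be Lipschitz with compact support, and let~$u^*$ be its symmetric decreasing rearrangement. The following facts are classical~\cite[Chapters~1--3]{baern}. The function~$u^*$ is Lipschitz, compactly supported and equimeasurable with~$u$. It holds that~$\Phi(u)^*=\Phi(u^*)$ for continuous nondecreasing~$\Phi$ with~$\Phi(0)=0$. Lastly, the P\'olya--Szeg\H{o} inequality~$\int|\nabla u^*|^2\leq\int|\nabla u|^2$ holds. Below, a function on~$[0,\infty)$ is also regarded as a radial function on~$\R^d$.

\begin{lemma}\label{ps}
Suppose~$\Delta U\leq d$. Let~$f\geq0$ be Lipschitz with compact support and let~$u=f\sqrt\mu$. Define~$w,h:[0,\infty)\to[0,\infty)$ by~$u^*(x)=w(|x|)=h(|x|)\sqrt{\gamma(x)}$. It holds that
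\begin{equation*}
\|(h')_-\|_\gamma\leq\|\nabla f\|.
\end{equation*}
\end{lemma}
\begin{proof}
Wherever~$w'$ exists, let~$\zeta(s)=w'(s)+sw(s)/2$, so that~$\zeta=h'\sqrt\gamma$. Let~$F$ be the Borel set of~$s>0$ at which~$w'(s)$ exists and~$\zeta(s)<0$. For~$s\in F$ it holds that~$w'(s)<0$. Since~$w$ is nonincreasing, it takes the value~$w(s)$ only at~$s$. We may therefore define~$\theta:[0,\infty)\to[0,1]$ by
\begin{equation*}
\theta(w(s))=\zeta(s)/w'(s)\quad\text{for }s\in F,\qquad\theta=0\quad\text{outside }w(F).
\end{equation*}
This function is Borel, because~$w$ is continuous, monotone and injective on~$F$. By construction,
\begin{equation}\label{thet}
\theta(w)w'=-\zeta_-\qquad\text{almost everywhere.}
\end{equation}
Define the nonnegative, nondecreasing, locally Lipschitz functions
\begin{equation*}
\Phi(a)=\int_0^a\sqrt{2\theta(\sigma)-\theta(\sigma)^2}\,d\sigma,\qquad\Theta(a)=\int_0^a\sigma\theta(\sigma)\,d\sigma.
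\end{equation*}
The chain rule holds almost everywhere for their compositions with~$u$ and~$u^*$, since the gradient of a Lipschitz function vanishes almost everywhere on the preimage of a null set.

We have~$\sqrt\mu\,\nabla f=\nabla u+u\nabla U/2$. The inequality~$|\xi|^2\geq2\xi\cdot\xi'-|\xi'|^2$, with~$\xi=\sqrt\mu\,\nabla f$ and~$\xi'=\theta(u)\nabla u$, gives
\begin{equation*}
|\nabla f|^2\mu\geq|\nabla\Phi(u)|^2+\nabla\Theta(u)\cdot\nabla U.
\end{equation*}
Integrate by parts and use~$\Delta U\leq d$, then rearrange, and then integrate by parts again. This yields
\begin{align*}
\|\nabla f\|^2&\geq\int|\nabla\Phi(u)|^2dx-d\int\Theta(u)\,dx\\
&\geq\int|\nabla\Phi(u^*)|^2dx-d\int\Theta(u^*)\,dx\\
&=\int\big(|\nabla\Phi(u^*)|^2+\nabla\Theta(u^*)\cdot x\big)dx.
\end{align*}
The last integrand is~$2\zeta\,\theta(w)w'-(\theta(w)w')^2$. By~\eqref{thet}, this equals~$\zeta_-^2=(h')_-^2\gamma$.
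\end{proof}

\begin{lemma}\label{spread}
Suppose~$\Delta U\leq d$. Let~$r>0$ and~$q=q_d(r^2)$. Let~$f\geq0$ be bounded and locally Lipschitz, and let~$M>0$ satisfy
\begin{equation}\label{Mcond}
\sqrt M<\sqrt q\,\|f\|-2\|\nabla f\|.
\end{equation}
There is a compactly supported probability density~$\nu$ with~$\nu\leq1/\vol(B_r)$ and~$\nu\leq f^2\mu/M$.
\end{lemma}
\begin{proof}
Multiplying~$f$ by~$\min(1,(2-|x|/n)_+)$ does not increase~$f$, and it preserves~\eqref{Mcond} for large~$n$. We may thus assume that~$f$ has compact support and use the notation of Lemma~\ref{ps}.

Let~$H(s)=\int_s^\infty(h')_-$ and~$\bar H=H-\int H\,d\gamma$. The Gaussian Poincar\'e inequality and Lemma~\ref{ps} give~$\|\bar H\|_\gamma\leq\|\nabla f\|$. Since~$(h-\bar H)'=(h')_+$, the function~$g=(h-\bar H)_+$ is nondecreasing. Since~$h\geq0$, it satisfies~$|h-g|\leq|\bar H|$.

Let~$O=\R^d\setminus B_r$, so that~$\gamma(O)=q$. By monotonicity, the Gaussian average of~$g^2$ over~$O$ is at least its average over~$\R^d$, that is,~$\sqrt q\,\|g\|_\gamma\leq\|g\mathbf 1_O\|_\gamma$. Therefore
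\begin{equation*}
\sqrt q\,\|f\|=\sqrt q\,\|h\|_\gamma\leq\|g\mathbf 1_O\|_\gamma+\|\bar H\|_\gamma\leq\|h\mathbf 1_O\|_\gamma+2\|\nabla f\|.
\end{equation*}
With~\eqref{Mcond}, this implies~$\int_O(u^*)^2>M$. By equimeasurability,
\begin{equation*}
M':=\int\min(u^2,w(r)^2)\,dx=w(r)^2\vol(B_r)+\int_O(u^*)^2\,dx
\end{equation*}
is at least~$M$ and at least~$w(r)^2\vol(B_r)$. The density~$\nu=\min(u^2,w(r)^2)/M'$ has the asserted properties.
\end{proof}

\begin{theorem}\label{poin}
Under Assumption~\ref{A1}, it holds that
\begin{equation*}
C_P(\mu)\leq\frac{3072}{m\,q_d(Lr^2)}.
\end{equation*}
\end{theorem}
\begin{remark}
If~$\omega=0$, then letting~$r\to0$ gives the Bakry--\'Emery bound~$1/m$ up to the numerical factor. Since~$q_d(d)\to1/2$, we have~$\inf_dq_d(d)>0$. The order~$1/m$ therefore persists as long as~$\int\omega\leq(m/8)\vol(B_{\sqrt{d/L}})$, however~$\omega$ is distributed in space.
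\end{remark}
\begin{proof}[Proof of Theorem~\ref{poin}]
Replacing~$U$ by~$U(\cdot/\sqrt L)$ replaces~$(L,m,r,C_P)$ by~$(1,m/L,\sqrt Lr,LC_P)$. We may thus assume~$m\leq L=1$. Denote~$q=q_d(r^2)$. By splitting a test function into its positive and negative parts about a median, it suffices to prove
\begin{equation}\label{goal}
\|\nabla f\|^2\geq mq/3072
\end{equation}
for bounded locally Lipschitz~$f\geq0$ with~$\|f\|=1$ and~$\mu(f=0)\geq1/2$. Assume~$\|\nabla f\|\leq\sqrt q/32$, since otherwise~\eqref{goal} is immediate.

Let~$f_0=(f-1/2)_+$ and~$f_1=(1-4f)_+$. These functions satisfy
\begin{equation*}
\|f_0\|\geq\frac12,\qquad\|\nabla f_0\|\leq\frac{\sqrt q}{32},\qquad\|f_1\|\geq\frac1{\sqrt2},\qquad\|\nabla f_1\|\leq\frac{\sqrt q}8.
\end{equation*}
Both satisfy~\eqref{Mcond} with~$M=q/6$. Let~$\nu_0,\nu_1$ be the corresponding densities from Lemma~\ref{spread}, and let~$X_s,\nu_s,\ell,G$ be as in Theorem~\ref{mcc} and Lemma~\ref{seg}. Almost surely,~$f(X_0)\geq1/2$ and~$f(X_1)\leq1/4$, so that
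\begin{equation}\label{drop}
f(X_0)-f(X_1)\geq f(X_0)/2.
\end{equation}
Moreover,~$\nu_0\leq f^2\mu/M$ and~$\nu_1\leq\mu/M$. Fix~$s\in(0,1)$. By~\eqref{jac},~\eqref{segeq} and~$f(X_0)^{-2s}\leq4$, it holds almost surely on~$G$ that
\begin{equation*}
\nu_s(X_s)\leq\frac{4f(X_0)^2}M\,\mu(X_s)\,e^{-m\ell^2s(1-s)/4}.
\end{equation*}
Hence the variable~$\Xi_s=\mathbf 1_G\,f(X_0)^{-2}|\nabla f(X_s)|^2e^{m\ell^2s(1-s)/4}$ satisfies
\begin{equation}\label{Xi}
\E[\Xi_s]\leq\frac4M\,\E\bigg[|\nabla f(X_s)|^2\frac{\mu(X_s)}{\nu_s(X_s)}\bigg]\leq\frac4M\|\nabla f\|^2.
\end{equation}

Each~$X_s$ has a density. By Fubini's theorem, almost surely~$f$ is differentiable at~$X_s$ for almost every~$s$, and so~$|f(X_0)-f(X_1)|\leq\ell\int_0^1|\nabla f(X_s)|ds$. In addition,
\begin{equation*}
\ell^2\int_0^1e^{-m\ell^2s(1-s)/4}ds\leq2\ell^2\int_0^{1/2}e^{-m\ell^2s/8}ds\leq\frac{16}m.
\end{equation*}
The Cauchy--Schwarz inequality and~\eqref{drop} now give~$\mathbf 1_G/4\leq(16/m)\int_0^1\Xi_s\,ds$. Taking expectations and using~\eqref{Xi} yields~$1/8\leq64\|\nabla f\|^2/(mM)$, which is~\eqref{goal}.
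\end{proof}

\subsection{Application to convexity outside a set}
Next, Assumption~\ref{A1} is verified for the class~\eqref{class}. The growth estimate obtained along the way is used again in Section~\ref{ssamp}.

\begin{prop}\label{growth}
Every~$U\in\cU$ satisfies Assumption~\ref{A1} with~$r=R_*$, as well as
\begin{equation}\label{groweq}
\frac m8|x|^2-8\kappa\Lambda R_*^2\leq U(x)-U(0)\leq\frac\Lambda2|x|^2\qquad\forall x\in\R^d.
\end{equation}
\end{prop}
\begin{proof}
By~\eqref{class}, it holds that~$\int\omega\leq(m+\Lambda)\vol(B_R)=(m/8)\vol(B_{R_*})$. Let~$\bar U(x)$ be the average of~$U$ over~$B_{R_*}(x)$. Averaging~$D^2U\geq(m-\omega)I_d$ gives~$D^2\bar U\geq(m/2)I_d$. Also,~$|\nabla\bar U-\nabla U|\leq\Lambda R_*$. Using this last bound at~$x$ and at~$0$ yields
\begin{equation}\label{diss}
\nabla U(x)\cdot x\geq\frac m2|x|^2-2\Lambda R_*|x|.
\end{equation}
Integration along rays gives~$U(x)-U(0)\geq m|x|^2/4-2\Lambda R_*|x|$. The lower bound in~\eqref{groweq} follows by Young's inequality, and it implies~$\int e^{-U}<\infty$. The upper bound is Taylor's theorem.
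\end{proof}

\begin{corollary}\label{poincor}
Every~$U\in\cU$ satisfies~\eqref{intro1}. Moreover, for~$d\geq2$ and~$t_*=\max(1,LR_*^2/d)$, it holds that
\begin{equation}\label{tail}
1/q_d(LR_*^2)\leq2t_*\sqrt d\,e^{d\,\cI(t_*)}.
\end{equation}
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{poin} and Proposition~\ref{growth}. For the second, let~$n=d/2\geq1$. Stirling's bound~$\Gamma(n)\leq e^{1/12}\sqrt{2\pi/n}\,(n/e)^n$ for the gamma function gives
\begin{equation*}
q_d(LR_*^2)\geq\int_{t_*n}^\infty\frac{y^{n-1}e^{-y}}{\Gamma(n)}dy\geq\frac{(t_*n)^{n-1}e^{-t_*n}}{\Gamma(n)}\geq\frac{e^{-d\,\cI(t_*)}}{e^{1/12}t_*\sqrt{\pi d}}.
\end{equation*}
It remains to note that~$e^{1/12}\sqrt\pi<2$.
\end{proof}

\section{Intractability}\label{sintr}
The counterexamples are Gaussian potentials from which one well is subtracted. The Gaussian is nearly flat in a small proportion of the coordinates, and the position of the well is hidden in those coordinates. By rescaling, it is assumed throughout this section that~$L=1$.

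\subsection{A family of hidden wells}
For~$\tau,K>0$ and~$b\in(0,1)$, denote
\begin{equation*}
\sigma=\frac{K\sqrt\tau}{K+b},\qquad g=\frac{\tau bK}{2(K+b)}+\frac12\ln(1-b).
\end{equation*}

\begin{lemma}\label{well}
For any~$\delta\in(0,\sigma)$ and any~$d$, there is~$\psi\in C^\infty(\R^d)$, supported in~$B_{\sqrt{\tau d}}$, such that~$-bI_d\leq D^2\psi\leq KI_d$ and
\begin{equation*}
\psi(0)\geq d\Big(\frac{\tau bK}{2(K+b)}-\delta\Big),\qquad\psi(x)=\psi(0)-\frac b2|x|^2\quad\text{for }|x|\leq(\sigma-\delta)\sqrt d.
\end{equation*}
\end{lemma}
\begin{proof}
For small~$\delta'>0$, extend~$s\mapsto(\min(bs,K(\sqrt\tau-\delta'-s)))_+$ from~$[0,\infty)$ to an odd function on~$\R$. Let~$\phi$ be its convolution with an even mollifier supported in~$[-\delta',\delta']$. Then~$\phi$ is smooth and odd, it vanishes on~$[\sqrt\tau,\infty)$, and~$-K\leq\phi'\leq b$. For small enough~$\delta'$, it equals~$bs$ on~$[0,\sigma-\delta]$. As~$\delta'\to0$, the integral~$\int_0^\infty\phi$ tends to the area~$\tau bK/(2(K+b))$ of a triangle with base~$\sqrt\tau$ and height~$b\sigma$.

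Take~$\psi(x)=d\int_{|x|/\sqrt d}^\infty\phi$ with~$\delta'$ small. At~$s=|x|/\sqrt d>0$, the eigenvalues of~$D^2\psi(x)$ are~$-\phi'(s)$ and~$-\phi(s)/s$. Both lie in~$[-b,K]$.
\end{proof}

Fix further constants~$c\geq1$,~$a>2$ and~$m_0,p\in(0,1)$. All constants are independent of~$d$, and they are required to satisfy
\begin{equation}\label{cond}
m_0+bc^2\leq1,\qquad1+pc^2<\sigma^2,\qquad\frac p2\ln\frac1{m_0}+\frac{m_0a^2\tau}{2c^2}<g.
\end{equation}
Choose~$\delta\in(0,\sigma)$ so that~\eqref{cond} remains true with~$\sigma-\delta$ and~$g-\delta$ in place of~$\sigma$ and~$g$, and take~$\psi$ from Lemma~\ref{well}. Let~$k=\lceil pd\rceil$ and write~$x=(y,z)\in\R^{d-k}\times\R^k$. For~$v\in\R^k$, define
\begin{gather*}
V(y,z)=\frac{1-b}2|y|^2+\frac{m_0}2|z|^2,\qquad U_v(y,z)=V(y,z)-\psi(y,c(z-v)),\\
E_v=\{(y,z):|y|^2+c^2|z-v|^2\leq\tau d\}.
\end{gather*}
Lemma~\ref{well} and the first condition in~\eqref{cond} imply
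\begin{equation}\label{hess}
m_0I_d\leq D^2V\leq I_d,\qquad-Kc^2I_d\leq D^2U_v\leq I_d,\qquad U_v=V\text{ outside }E_v.
\end{equation}

Let~$\varrho=\sqrt{\tau d}/c$. In the ball of radius~$a\varrho$ about the origin of~$\R^k$, take a maximal set that contains~$0$ and has pairwise distances greater than~$2\varrho$. Let~$\cG$ be this set with~$0$ removed. By maximality, the balls of radius~$2\varrho$ about the points of~$\cG\cup\{0\}$ cover the ball of radius~$a\varrho$, so
\begin{equation}\label{pack}
|\cG|\geq(a/2)^k-1.
\end{equation}
The sets~$E_v$ with~$v\in\cG$ are pairwise disjoint and do not contain the origin. In particular,~$\nabla U_v(0)=0$.

\begin{lemma}\label{count}
Under~\eqref{cond}, the family~$\cF_d=\{V\}\cup\{U_v:v\in\cG\}$ satisfies
\begin{equation*}
\liminf_{d\to\infty}d^{-1}\ln Q(\cF_d)\geq p\ln(a/2).
\end{equation*}
\end{lemma}
\begin{proof}
Let~$v\in\cG$ and~$\mu_v\propto e^{-U_v}$. Let~$D=\{(y,w):|y|^2+c^2|w|^2\leq(\sigma-\delta)^2d\}$. For~$(y,w)\in D$, it holds that
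\begin{equation*}
U_v(y,v+w)=\frac12|y|^2+\frac{m_0+bc^2}2|w|^2+m_0v\cdot w+\frac{m_0}2|v|^2-\psi(0).
\end{equation*}
The set~$D$ is invariant under~$w\mapsto-w$. Using~$\cosh(m_0v\cdot w)\geq1$,~$m_0+bc^2\leq1$ and~$|v|\leq a\varrho$, we obtain
\begin{equation*}
\int_{E_v}e^{-U_v}\geq(2\pi)^{d/2}\gamma(D)\exp\Big(\psi(0)-\frac{m_0a^2\tau d}{2c^2}\Big).
\end{equation*}
By the law of large numbers and the second condition in~\eqref{cond}, it holds that~$\gamma(D)\to1$. On the other hand,
\begin{equation*}
\int_{\R^d\setminus E_v}e^{-U_v}\leq\int_{\R^d}e^{-V}\leq(2\pi)^{d/2}(1-b)^{-d/2}m_0^{-k/2}.
\end{equation*}
By the third condition in~\eqref{cond} and the choice of~$\delta$, the ratio of the first bound to the second tends to infinity. Hence, for large~$d$, we have~$\mu_v(E_v)\geq1/2$ for all~$v\in\cG$.

Consider an algorithm with accuracy~$1/4$ on~$\cF_d$, and let~$N$ be its number of evaluations on the input~$V$. Let~$\mathcal A_v$ be the event that, on this input, an evaluation point or the output lies in~$E_v$. Run the algorithm on~$U_v$ with the same internal randomness. Outside~$\mathcal A_v$, the two runs coincide by~\eqref{hess}, and the output is not in~$E_v$. Accuracy on~$U_v$ thus forces~$\PP(\mathcal A_v)\geq\mu_v(E_v)-1/4\geq1/4$. Since the sets~$E_v$ are disjoint, at most~$N+1$ of the events~$\mathcal A_v$ occur. It follows that~$\E[N]+1\geq|\cG|/4$, and~\eqref{pack} concludes the proof.
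\end{proof}

\subsection{Lower bounds on the cost}
The next theorem follows from two choices of the constants in~\eqref{cond}.

\begin{theorem}\label{lower}
Let~$t>1$.
\begin{enumerate}[label=(\roman*)]
\item\label{l1} Suppose that~\eqref{regime} holds, and let~$K\geq1$ be such that~$\Lambda\geq KL$ for all large~$d$. Then
\begin{equation*}
\liminf_{d\to\infty}\frac{\ln Q(\cU^\circ)}d\geq\frac K{K+2}\,\cI(t).
\end{equation*}
\item\label{l2} There exist~$\kappa_t,c_t,d_t>0$ such that, if~$L/m\geq\kappa_t$,~$LR^2\geq td$ and~$d\geq d_t$, then the class of potentials satisfying~\eqref{set} has~$Q\geq e^{c_td}$.
\end{enumerate}
\end{theorem}
\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The potentials~$U_v$ are smooth and agree with~$V$ outside a closed set. The theorem therefore also holds for algorithms that evaluate derivatives of every order.
\item Some largeness of the condition number is needed in~\ref{l1}. For fixed~$\kappa$, integrating~\eqref{diss} against~$\mu$ bounds~$\Lambda\int|x|^2d\mu$ by a multiple of~$td$. The algorithm of~\cite{hz} then has exponent~$O(\ln t)$ as~$t\to\infty$, whereas~$\cI(t)\sim t/2$.
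\end{enumerate}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{lower}]
For~\ref{l1}, fix~$\tau\in(1,t)$ and~$c=1$. Let~$b=b(\tau)\in(0,1)$ be the unique solution of
\begin{equation*}
\tau=\frac{(1+b/K)^2}{1-b}.
\end{equation*}
Then~$\sigma^2=1/(1-b)>1$ and~$\partial_bg=(\sigma^2-1/(1-b))/2=0$. Along the curve~$b=b(\tau)$, we thus have~$dg/d\tau=b/(2(1+b/K))$. Since~$1+2/K+b/K^2\leq(1+2/K)(1+b/K)$, it holds that
\begin{equation*}
\cI'(\tau)=\frac12\Big(1-\frac1\tau\Big)=\frac{b(1+2/K+b/K^2)}{2(1+b/K)^2}\leq\frac{K+2}K\cdot\frac{dg}{d\tau}.
\end{equation*}
Both~$g$ and~$\cI$ tend to zero as~$\tau\downarrow1$. Therefore~$g\geq K\cI(\tau)/(K+2)>0$.

Fix~$g'\in(0,g)$ and set
\begin{equation*}
p=\frac{2g'}{\ln(1/m_0)},\qquad a=\big(m_0\ln(1/m_0)\big)^{-1/2}.
\end{equation*}
For all small~$m_0$, we have~$p<1$,~$a>2$ and~\eqref{cond}. Fix such an~$m_0$. For large~$d$, it holds that~$m\leq m_0$,~$\tau d\leq R^2$ and~$K\leq\Lambda$. Each~$E_v$ is a ball of radius~$\sqrt{\tau d}$, so~\eqref{hess} gives~$\cF_d\subset\cU^\circ$. By Lemma~\ref{count}, the lower limit in the assertion is at least~$p\ln(a/2)$. This quantity tends to~$g'$ as~$m_0\to0$. Letting~$g'\uparrow g$ and then~$\tau\uparrow t$ proves~\ref{l1}.

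For~\ref{l2}, take~$a=4$. Choose~$c\geq1$ so large that~$\tau:=t/(1+25/c^2)>1$, and take~$K=c^{-2}$. As~$b\to0$, we have~$\sigma^2\to\tau$ and~$g=(\tau-1)b/2+O(b^2)$. Fix~$b$ such that~$bc^2<1$,~$\sigma>1$ and~$g>0$. Choosing first~$m_0$ and then~$p$ small enough gives~\eqref{cond}. For~$v\in\cG$, the points of~$E_v$ satisfy~$|y|^2\leq\tau d$ and~$|z|\leq5\varrho$, so that~$E_v\subset B_{\sqrt{td}}$. By~\eqref{hess}, every member of~$\cF_d$ satisfies~\eqref{set} with~$L=1$, any~$m\leq m_0$ and any~$R\geq\sqrt{td}$. Lemma~\ref{count} gives the assertion with~$\kappa_t=1/m_0$ and~$c_t=p/2$.
\end{proof}

\section{Sampling guarantees and the exact exponent}\label{ssamp}
To preserve the exponent in~\eqref{tail}, a sampler is needed whose cost is linear in the Poincar\'e constant. The proximal sampler of Lee, Shen and Tian~\cite{lst} has this property. Given a step size~$\eta>0$ and a state~$X_j$, it draws~$Y_j\sim\mathcal N(X_j,\eta I_d)$. It then draws~$X_{j+1}$ from the density proportional to~$e^{-F}$, where
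\begin{equation}\label{rgo}
F(x)=U(x)+\frac{|x-Y_j|^2}{2\eta}.
\end{equation}
The chain leaves~$\mu$ invariant. Let~$\rho_j$ be the law of~$X_j$. By Chen, Chewi, Salim and Wibisono~\cite[Theorem~4]{ccsw}, if~$C_P(\mu)\leq P$, then the chi-square divergence satisfies
\begin{equation}\label{prox}
\chi^2(\rho_j\,|\,\mu)\leq(1+\eta/P)^{-2j}\chi^2(\rho_0\,|\,\mu).
\end{equation}
The next proposition follows the rejection sampling implementation in~\cite[Section~4.2]{ccsw}. The proof is included in order to count the evaluations spent on minimizing~\eqref{rgo}. The polynomial factor is not optimized. Denote
\begin{equation*}
A=\frac d2\ln(4\kappa)+8\kappa\Lambda R_*^2.
\end{equation*}

\begin{prop}\label{impl}
Let~$P>0$ and~$\epsilon\in(0,1)$. There is an algorithm which, for every~$U\in\cU$ with~$C_P(\mu)\leq P$, has output law within~$\epsilon$ of~$\mu$ in total variation and uses at most
\begin{equation*}
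C(1+d\Lambda P)\,A\,(A+\ln(1/\epsilon))
\end{equation*}
evaluations in expectation.
\end{prop}
\begin{proof}
Take~$\rho_0=\mathcal N(0,\Lambda^{-1}I_d)$ and~$\eta=1/(2d\Lambda)$. By~\eqref{groweq}, the integral~$\int e^{U(0)-U}$ lies between~$(2\pi/\Lambda)^{d/2}$ and~$e^A(2\pi/\Lambda)^{d/2}$. Using~\eqref{groweq} again gives the density bounds
\begin{equation}\label{warm}
\rho_0\leq e^A\mu,\qquad\mu\leq e^A\mathcal N(0,4m^{-1}I_d).
\end{equation}
Run the chain for~$J=\lceil(1+P/\eta)(A+\ln(1/\epsilon))\rceil$ steps. Since~$\ln(1+\eta/P)\geq(1+P/\eta)^{-1}$, inequality~\eqref{prox} gives~$\chi^2(\rho_J|\mu)\leq\epsilon^2$. This implies the required accuracy.

It remains to draw exactly from~\eqref{rgo} with at most~$CA$ expected evaluations. The eigenvalues of~$D^2F$ lie between~$\alpha_-=(2d-1)\Lambda$ and~$\alpha_+=(2d+1)\Lambda$. Starting from~$w=Y_j$, iterate the map~$w\mapsto Y_j-\eta\nabla U(w)=w-\eta\nabla F(w)$ until~$|\nabla F(w)|^2\leq\Lambda$. This map is $1/2$-Lipschitz, so each iteration at least halves~$|\nabla F(w)|$. Initially,~$|\nabla F(Y_j)|\leq\Lambda|Y_j|$. Hence at most~$C\ln(2+\Lambda|Y_j|^2)$ evaluations are used. By invariance of~$\mu$ and~\eqref{warm}, we have~$\rho_j\leq e^A\mu$ and~$\E[\Lambda|Y_j|^2]\leq4d\kappa e^{2A}+1/2$. By Jensen's inequality, the expected cost of this stage is at most~$CA$.

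For the resulting point~$w$, the quadratics
\begin{equation*}
F_\pm(x)=F(w)+\nabla F(w)\cdot(x-w)+\frac{\alpha_\pm}2|x-w|^2
\end{equation*}
satisfy~$F_-\leq F\leq F_+$. Draw~$x$ from the Gaussian density proportional to~$e^{-F_-}$, accept it with probability~$e^{F_-(x)-F(x)}$, and repeat until acceptance. The result has the required law. Each trial succeeds with probability at least
\begin{equation*}
\frac{\int e^{-F_+}}{\int e^{-F_-}}\geq\Big(\frac{2d-1}{2d+1}\Big)^{d/2}\exp\Big(-\frac{|\nabla F(w)|^2}{2\alpha_-}\Big)\geq e^{-3/2},
\end{equation*}
so this stage has bounded expected cost.
\end{proof}

The preceding results combine to give the main theorem.

\begin{theorem}\label{main}
\begin{enumerate}[label=(\roman*)]
\item\label{m1} For all~$d\geq1$,~$0<m\leq L\leq\Lambda$,~$R>0$ and~$\epsilon\in(0,1)$, every target in~$\cU$ is sampled to accuracy~$\epsilon$ in total variation by the proximal sampler with at most
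\begin{equation*}
\frac{C\,d\kappa A\,(A+\ln(1/\epsilon))}{\PP(\chi^2_d>LR_*^2)}
\end{equation*}
evaluations in expectation. Under~\eqref{intro2}, the denominator is bounded below by a universal positive constant.
\item\label{m2} Suppose that~\eqref{regime} holds, and let~$\cF$ be either~$\cU$ or~$\cU^\circ$. Let~$S_d$ be either~$Q(\cF)$ or~$\sup_{U\in\cF}LC_P(\mu)$. If~$K\geq1$ and~$\Lambda\geq KL$ for all large~$d$, then
\begin{equation*}
\frac K{K+2}\,\cI(t)\leq\liminf_{d\to\infty}\frac{\ln(1+S_d)}d\leq\limsup_{d\to\infty}\frac{\ln(1+S_d)}d\leq\cI(t).
\end{equation*}
In particular, if~$\Lambda/L\to\infty$ and~$t>1$, then
\begin{equation*}
S_d=\exp\Big(\frac d2(t-1-\ln t)+o(d)\Big).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The guarantee in~\cite{chak} concerns the mean-square error in estimating~$\mu(\phi)$ for~$|\phi|\leq1$. The average of~$\phi$ over~$n$ independent outputs in~\ref{m1} has mean-square error at most~$1/n+4\epsilon^2$. Polynomial complexity in that sense thus extends from~\eqref{set} and~\eqref{chakup} to~\eqref{class} and~\eqref{intro2}.
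\item The sampler uses no information on the location or the shape of the nonconvex region. The parameters~$m,L,R$ serve only to fix the number of iterations.
\end{enumerate}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{main}]
Part~\ref{m1} is Proposition~\ref{impl} with~$P$ equal to the right-hand side of~\eqref{intro1}, together with~$\inf_dq_d(d)>0$.

For~\ref{m2}, denote~$P_d=\sup_{U\in\cF}LC_P(\mu)$. Under~\eqref{regime}, we have~$R_*/R\to1$, and both~$\kappa$ and~$A$ are~$e^{o(d)}$. Proposition~\ref{impl} with~$P=P_d/L$ and~$\epsilon=1/4$, followed by Corollary~\ref{poincor}, gives
\begin{equation*}
1+Q(\cF)\leq e^{o(d)}(1+P_d)\leq e^{d\,\cI(t)+o(d)}.
\end{equation*}
This proves the upper bound for both choices of~$S_d$, and it reduces the lower bound to the case~$S_d=Q(\cF)$. That case is trivial for~$t\leq1$. For~$t>1$, it follows from Theorem~\ref{lower}\ref{l1} and~$\cU^\circ\subset\cU$. If~$\Lambda/L\to\infty$, then~$K$ may be taken arbitrarily large.
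\end{proof}

\section{Example}\label{sex}
The following potentials illustrate the difference between bounding the volume and bounding the radius of the nonconvex region. Take~$\psi$ from Lemma~\ref{well} with~$\tau=1/4$,~$K=1$,~$b=1/2$ and~$\delta=1/24$, so that~$\sigma-\delta=7/24$. Let~$x_1,\dots,x_N$ be any points such that the balls~$B_{\sqrt d/2}(x_i)$ are disjoint and do not contain the origin. Let
\begin{equation*}
U(x)=\frac{|x|^2}{32}-\sum_{i=1}^N\psi(x-x_i).
\end{equation*}
Then~$U\in\cU$ with~$m=1/16$,~$L=\Lambda=1$ and~$R=N^{1/d}\sqrt d/2$. Condition~\eqref{intro2} reads~$136N\leq2^d$. Under this condition,~$C_P(\mu)$ is bounded by a universal constant and the cost of sampling is polynomial in~$d$, uniformly in the positions~$x_i$. In contrast, the least radius for which~\eqref{set} holds is at least~$\max_i|x_i|$, which can be arbitrarily large.

These targets can be highly multimodal. On~$B_{7\sqrt d/24}(x_i)$, the function~$U$ is a quadratic with Hessian~$(9/16)I_d$ and stationary point~$8x_i/9$. If~$|x_i|\leq2\sqrt d$, then this point lies at distance at least~$5\sqrt d/72$ inside the ball. It is then a strict local minimum, surrounded by an energy barrier of height proportional to~$d$. The argument for~\eqref{pack} provides~$2^d-1$ admissible centres in~$B_{2\sqrt d}$. For~$d\geq8$, there are therefore potentials in~$\cU$ with~$\lfloor2^d/136\rfloor$ such minima and a dimension-free Poincar\'e constant.

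\end{document}
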